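# How many derivatives can Stein shrinkage leave unharmed in a convolution model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function $f$ is observed through a known ordinary smooth convolution in Gaussian white noise. Consider estimators that are trigonometric polynomials of degree at most $N$. Call one *$D$-safe* if, for every $f$, none of its derivatives of order $0,\dots,D$ has a larger mean integrated squared error (MISE) than the same derivative of the unshrunk Fourier estimator of degree $N$. For $D\ge N$, we show that safety costs, up to constants, the variance of the $\min\{N,1+\log^*(D/N)\}$ highest frequencies, where $\log^*$ is the inverse of the exponential tower. For $1\le D<N$, the cost is exponentially small in $N/D$. For fixed $N\ge3$ and $d\ge1$, the largest safe reduction of the MISE of the $d$-th derivative is equivalent, as $D\to\infty$, to an explicit constant times $\log_N D/\log_{N-1}D$, where $\log_k$ is the $k$-fold iterated logarithm.

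## 1 Motivation

Consider the model
$$dY(t)=(f\star g)(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1].\tag{1}$$
The functions $f$ and $g$ are real, 1-periodic and square integrable, $g$ is known, and $W$ is a standard Brownian motion. The Fourier coefficients of $g$ decay like $|\ell|^{-\delta}$.

Chesneau (2010) estimates $f^{(d)}$ in (1) with the block James–Stein rule (BlockJS) of Cai (1999), and proves near optimal rates over Besov balls. Navarro et al. (2012) treat several channels. These estimators are rebuilt for each $d$. The original attraction of the James–Stein rule, however, is that it never does worse than the unbiased estimator. This suggests a question. *If we shrink in order to estimate one derivative better, can we guarantee that the other derivatives of the fitted curve are not made worse, and how much can we then gain?*

Two lines of work are close.

- Efromovich (1998) shows, for direct observations, that one estimator can be asymptotically sharp minimax for a function and its derivatives. Matsuda (2022) obtains adaptation to a family of quadratic losses in a multivariate sequence model.
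- Brown (1975) and Shinozaki (1980) study when a normal mean admits an improvement under a whole class of quadratic losses.

The qualitative answer to our question belongs to the second circle of ideas: with at least two frequencies, finitely many derivatives can be improved together, but not all of them. To our knowledge, the size of the possible improvement has not been determined.

Our benchmark is the unshrunk Fourier estimator of degree $N$, which commutes with differentiation. Its $d$-th derivative has integrated variance of order $N\cdot n^{-1}N^{2\delta+2d}$. Among estimators of degree at most $N$ that harm no derivative up to order $D\ge N$, we prove that the smallest MISE at $f=0$ is of order
$$\min\{N,\,1+\log^*(D/N)\}\cdot n^{-1}N^{2\delta+2d}.$$
Most of the variance can thus be removed even when $D$ is a tower of exponentials whose height is a small multiple of $N$. Our construction turns any estimator, BlockJS included, into a safe one, and it gives the minimax rates under this constraint. For fixed $N\ge3$ and $d\ge1$, we also find the exact asymptotic gain.

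The reason for these unusual orders is that each frequency carries a sine and a cosine. Dimension two is the borderline of Stein's phenomenon. We show that, in the plane, accepting an excess risk $\varepsilon$ buys a gain equivalent to $\log\log(1/\varepsilon)/\log(1/\varepsilon)$. This gain can be spent at the next frequency, and so on. The trade-off is a planar form of the problem of Hodges and Lehmann (1952) and Bickel (1983). We have not seen its asymptotic solution elsewhere.

Section 2 fixes notation. Section 3 reduces the problem to normal means. The estimator is built in Section 4, the results are stated in Section 5, and Section 6 contains the proofs.

## 2 Iterated logarithms and Besov balls

### 2.1 Iterated logarithms

Set $\log_0x=x$ and $\log_{k+1}x=\log(\log_kx)$. Let $T_0=1$, $T_{k+1}=e^{T_k}$, and
$$\log^*x=\min\{k\ge0:\ x\le T_k\},\qquad x>0.$$
Since $T_{k+1}\ge\max(2T_k,T_k^2)$, we have
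$$\log^*(2x)\le1+\log^*x,\qquad \log^*(xy)\le1+\max(\log^*x,\log^*y),\qquad \log^*x\le x.$$
For integers $N,D\ge1$ and $c>0$, put
$$\mu_c(N,D)=e^{-cN/D}\min\{N,\,1+\log^*(D/N)\}.$$

### 2.2 Besov balls

Let $(\beta_{j,k})$ be the periodised Meyer wavelet coefficients of a function, with the scaling coefficients as the coarsest level. For $p,r\in[1,\infty)$, the ball $B^s_{p,r}(M)$ is defined by
$$\sum_j\Big(2^{j(s+1/2-1/p)}\|(\beta_{j,k})_k\|_{\ell_p}\Big)^r\le M^r.$$
Let $P_N$ be the projection onto the space $\mathcal T_N$ of real trigonometric polynomials of degree at most $N$. The wavelets of level $j$ have frequencies $2^j/3\le|\ell|\le2^{j+2}/3$. Hence, for $s>1/p$ and $h\in B^s_{p,r}(M)$,
$$\|h-P_Nh\|_2^2\le CN^{-2s'},\qquad s'=s-(1/p-1/2)_+.\tag{2}$$

## 3 Preliminary study

### 3.1 The assumption on $g$

Write $\mathcal F(h)(\ell)=\int_0^1h(t)e^{-2\pi i\ell t}dt$. Throughout, we assume that for some $\delta>1$ and $0<c_g\le C_g$,
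$$c_g(1+\ell^2)^{-\delta/2}\le|\mathcal F(g)(\ell)|\le C_g(1+\ell^2)^{-\delta/2},\qquad\ell\in\mathbb Z.\tag{3}$$
Set $\sigma_\ell=n^{-1/2}/|\mathcal F(g)(\ell)|$ and $\kappa=(C_g/c_g)^2$. Then
$$\kappa^{-1}(\ell/j)^{2\delta}\le\sigma_\ell^2/\sigma_j^2\le\kappa,\qquad1\le\ell\le j.\tag{4}$$

### 3.2 Safe estimators

Let $y_\ell=\int_0^1e^{-2\pi i\ell t}dY(t)$. The unshrunk estimator is
$$\hat f_N(t)=\sum_{|\ell|\le N}\frac{y_\ell}{\mathcal F(g)(\ell)}\,e^{2\pi i\ell t}.$$
Write $R_u(\hat f,f)=\mathbb E\|\hat f^{(u)}-f^{(u)}\|_2^2$.

**Definition.** An estimator $\hat f$ with values in $\mathcal T_N$ is *$D$-safe* if, for every $f\in L^2$ and every $u\in\{0,\dots,D\}$,
$$\mathbb E\|(\hat f-P_Nf)^{(u)}\|_2^2\le\mathbb E\|(\hat f_N-P_Nf)^{(u)}\|_2^2.$$
When $f^{(u)}\in L^2$, this inequality is the same as $R_u(\hat f,f)\le R_u(\hat f_N,f)$.

Identify $\mathbb C$ with $\mathbb R^2$ and set, for $\ell\ge1$,
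$$X_\ell=\frac{\sqrt2\,y_\ell}{\sigma_\ell\mathcal F(g)(\ell)},\qquad \theta_\ell=\frac{\sqrt2\,\mathcal F(f)(\ell)}{\sigma_\ell},\qquad\hat\theta_\ell=\frac{\sqrt2\,\mathcal F(\hat f)(\ell)}{\sigma_\ell}.$$
The vectors $\xi_\ell=X_\ell-\theta_\ell$ are independent $\mathcal N(0,I_2)$, and independent of $y_0$. Put
$$w_{\ell,u}=(2\pi\ell)^{2u}\sigma_\ell^2,\qquad\Delta_\ell=\mathbb E|\hat\theta_\ell-\theta_\ell|^2-2.$$
By Parseval's identity, safety at an order $u\ge1$ means
$$\sum_{\ell=1}^Nw_{\ell,u}\Delta_\ell\le0\quad\text{for every }f.\tag{5}$$
Our constructions keep the constant term of $\hat f_N$. For them, (5) also describes $u=0$.

**Remark 1.** Only $\hat f_N$ is safe for every $D$. Indeed, letting $u\to\infty$ in (5) gives $\Delta_N\le0$ for every $f$. Admissibility in dimensions one and two (Stein 1956) and strict convexity of the loss give $\hat\theta_N=X_N$ almost surely. Repeat for $N-1,\dots,1$, then use $u=0$ for the constant term.

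### 3.3 Three corrections

Suppose $\hat\theta_\ell=X_\ell+\gamma_\ell$, where $\gamma_\ell$ is bounded, and Lipschitz in $X_\ell$ when the other data are fixed. The identity of Stein (1981) gives $\Delta_\ell=\mathbb E\,U[\gamma_\ell]$, where
$$U[\gamma]=2\operatorname{div}\gamma+|\gamma|^2$$
and the divergence is taken in $X_\ell$. The map $\gamma\mapsto U[\gamma]$ is convex. Inequalities for $U$ are understood almost everywhere.

**Soft thresholding.** For $t>0$, let $\gamma^{\rm soft}_t(x)=-x\min(1,\sqrt t/|x|)$. Then $U$ equals $|x|^2-4$ for $|x|^2<t$, and $t-2\sqrt t/|x|$ for $|x|^2>t$. So
$$U[\gamma_t^{\rm soft}]\le\min\big(t,\ |x|^2-4\cdot\mathbf 1_{\{|x|^2\le t\}}\big).\tag{6}$$

**The logarithmic correction.** For a field $\gamma(x)=-q(t)x/t$ with $t=|x|^2$, we have $U[\gamma]=q^2/t-4q'$. Given $S>0$, set
$$L_S=1+\log(1+2S),\qquad\psi(t)=L_S-\log(1+t),\qquad q_0(t)=\frac{4t}{(1+t)\psi(t)}.$$
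On $[0,2S]$ we have $1\le\psi\le L_S$, $q_0\le4$, and
$$q_0^2/t-4q_0'=-\frac{16}{(1+t)^2\psi(t)}.\tag{7}$$
Let $q_S$ equal $q_0$ on $[0,S]$, $(2-t/S)q_0$ on $[S,2S]$, and $0$ beyond. Call the corresponding field $\gamma_S^{\log}$. On $(S,2S)$ we have $U\le4q_0/S$. Thus, for $0\le\tau\le S$,
$$U[\gamma^{\log}_S]\le-\frac{16}{(1+\tau)^2L_S}\mathbf 1_{\{|x|^2\le\tau\}}+\frac{16}S\mathbf 1_{\{S<|x|^2<2S\}}.\tag{8}$$

**A correction for two frequencies.** This one has the form classically used for weighted losses (Brown 1975, Berger 1976). Let $N\ge2$. By (4), for $u\le D$ the ratio $\rho=w_{N-1,u}/w_{N,u}$ lies in $[\rho_0,\kappa]$, where
$$\rho_0=\kappa^{-1}(1-1/N)^{2D+2\delta}.$$
Given $b>0$, put $a=\kappa b^2$, $\beta=a^2/(\rho_0b)$, and
$$Q=1+\beta|X_N|^2+|X_{N-1}|^2,\qquad\gamma^\circ_N=-aX_N/Q,\qquad\gamma^\circ_{N-1}=-bX_{N-1}/Q.$$
Differentiation gives
$$Q^2U[\gamma_N^\circ]=a^2|X_N|^2-4a(1+|X_{N-1}|^2),$$
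$$Q^2U[\gamma^\circ_{N-1}]=b^2|X_{N-1}|^2-4b(1+\beta|X_N|^2).$$
Since $a^2\le\rho b\beta$ and $\rho b^2\le a$,
$$U[\gamma_N^\circ]+\rho\,U[\gamma_{N-1}^\circ]\le-3a(1+|X_{N-1}|^2)/Q^2.\tag{9}$$

## 4 A safe estimator

Fix an integer $d\ge0$ and any estimator $\tilde h$ of $f^{(d)}$, called the pilot. We go down the frequencies, record the estimated risk saved so far as a *credit*, and spend only that credit. The bookkeeping resembles the α-investing of Foster and Stine (2008).

Set
$$v_\ell=\frac{\sigma_\ell^2}{\kappa\sigma_N^2},\qquad v_*=4^{-\delta}\kappa^{-2},\qquad\lambda=v_*/32,\qquad N'=\lfloor\lambda N\rfloor.$$
By (4), $\kappa^{-2}(\ell/N)^{2\delta}\le v_\ell\le1$ for $1\le\ell\le N$. If $N'=0$ or $\log^*(D/N)\ge N$, take $f^*=\hat f_N$. Otherwise, define the coordinates $\hat\theta_\ell=X_\ell+\gamma_\ell$ of $f^*$ in three steps.

**Step 1: the initial credit.** Let $J=\lfloor N/(100D)\rfloor$.

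(a) If $v_*J\ge10$, let $I=\{N-J+1,\dots,N\}$, $V=\sum_Iv_\ell$ and $H=\sum_Iv_\ell|X_\ell|^2$. Use the positive-part James–Stein rule
$$\gamma_\ell=-\min(1,3V/H)X_\ell\quad(\ell\in I),\qquad z^\circ=\tfrac12V\min(1,3V/H).$$

(b) Otherwise, let $I=\{N-1,N\}$. Use $\gamma^\circ_N,\gamma^\circ_{N-1}$ with $b=\rho_0$, and set $z^\circ=3\rho_0^2/Q^2$.

**Step 2: reinvestment.** For $z>0$, define
$$\gamma^z=\begin{cases}\frac12\big(\gamma^{\rm soft}_{z/2}+\gamma^{\log}_{32/z}\big),&z\le48,\\[2pt] \gamma^{\rm soft}_{z/2},&z>48.\end{cases}$$
By (6), (8) and convexity, $U[\gamma^z]\le z/2$. Let $I'=\{N'+1,\dots,N-|I|\}$ and $z_{N-|I|}=z^\circ$. For $\ell\in I'$ in decreasing order, set
$$\gamma_\ell=\gamma^{z_\ell}(X_\ell),\qquad z_{\ell-1}=z_\ell-v_\ell\,U[\gamma^{z_\ell}](X_\ell).$$
Then $z_{\ell-1}\ge z_\ell/2>0$. The credits are bounded random variables, because $\operatorname{div}\gamma^z$ is bounded below uniformly in $z$.

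**Step 3: the pilot.** If $z_{N'}<8N'$, keep $\hat\theta_\ell=X_\ell$ for $\ell\le N'$. Otherwise, let
$$\tilde\theta_\ell=\frac{\sqrt2\,\mathcal F(\tilde h)(\ell)}{(2\pi i\ell)^d\sigma_\ell},\qquad\mathcal C=\Big\{\vartheta:\sum_{\ell=1}^{N'}v_\ell|\vartheta_\ell-X_\ell|^2\le3N'\Big\}.$$
Take for $(\hat\theta_\ell)_{\ell\le N'}$ the projection of $\tilde\theta$ onto $\mathcal C$ in the Euclidean norm with weights $w_{\ell,d}$.

**Remark 2.** The set $I'$ contains at least $N/4$ frequencies $\ell\ge N/2$. Hence $V':=\sum_{I'}v_\ell\ge v_*N/4\ge8N'$.

## 5 Main results

Write $\nu=\delta+d$. The first result bounds the price of safety.

**Theorem 1.** *Consider (1) under (3), and let $d\ge0$. For all $n,N,D\ge1$ and every pilot $\tilde h$, the estimator $f^*$ is $D$-safe. Whenever $f^{(d)}\in L^2$,*
$$R_d(f^*,f)\le\mathbb E\|\tilde h-f^{(d)}\|_2^2+C\|f^{(d)}-P_{N'}f^{(d)}\|_2^2+\frac Cn\big(1+N^{2\nu}\mu_c(N,D)\big).$$
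*The constants $c,C>0$ depend only on $d,\delta,c_g,C_g$.*

The second shows that a price of this form is paid at every function.

**Theorem 2.** *Under the same assumptions, there are $c,C>0$, with the same dependence, such that every $D$-safe estimator $\hat f$ satisfies*
$$R_d(\hat f,f)\ge c\,n^{-1}N^{2\nu}\mu_C(N,D)$$
*for all $n,N,D\ge1$ and every $f$ with $f^{(d)}\in L^2$.*

**Corollary.** *Assume also that $s>1/p$, $s>(1/p-1/2)(2\nu+1)$ and $N\ge(n/\log n)^{1/(2\nu+1)}$. Put $\varphi_n=n^{-2s/(2s+2\nu+1)}$. For $n$ large and all $D\ge1$,*
$$c\Big(\varphi_n+\frac{N^{2\nu}}n\mu_C(N,D)\Big)\le\inf_{\hat f\ D\text{-safe}}\ \sup_{f^{(d)}\in B^s_{p,r}(M)}R_d(\hat f,f)\le C\Big(\varphi_n+\frac{N^{2\nu}}n\mu_c(N,D)\Big),$$
*with constants independent of $n,N,D$. The upper bound is attained by an estimator that does not depend on $(s,p,r,M)$.*

For $D\ge N$, the two sides agree up to constants. For $D<N$, we do not identify the constant in the exponent. If $N\le n$ and $D\le c'N/\log n$ with $c'$ small, safety costs nothing in rate. This covers every fixed $D$.

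For a fixed degree, the possible gain has an exact equivalent.

**Theorem 3.** *Consider (1) under (3). Fix $n$, $N\ge3$ and $d\ge1$. As $D\to\infty$,*
$$\sup_{\hat f\ D\text{-safe}}\ \sup_{f^{(d)}\in L^2}\big\{R_d(\hat f_N,f)-R_d(\hat f,f)\big\}\sim\frac{(2\pi)^{2d}}{n|\mathcal F(g)(1)|^2}\cdot\frac{\log_ND}{\log_{N-1}D}.$$
*The same holds with the inner supremum replaced by the value at $f=0$.*

Each additional frequency thus adds one logarithm.

## 6 Proofs

The positive constants $c$ and $C$ may change from line to line.

### Proof of Theorem 1

The key is a one-step inequality for the credit.

**Proposition 1 (Drift condition).** *Let $v_-\in(0,1]$. There are $\alpha,C>0$ and a function $\Phi$, depending only on $v_-$, with*
$$0\le\Phi(z)\le Ce^{-\alpha z}\big(1+\log^*(1/z)\big)$$
*and the following property. For $z>0$, $v\in[v_-,1]$ and $X\sim\mathcal N(\theta,I_2)$, put*
$$z'=z-vU[\gamma^z](X),\qquad Z=\big(U[\gamma^z](X)+4-|X|^2\big)_+.$$
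*Then*
$$\mathbb E\big[\,|X+\gamma^z(X)-\theta|^2+Z+\Phi(z')\big]\le\Phi(z)+C|\theta|^2.$$

**Proof of Proposition 1.** Let $\xi=X-\theta$. For $z\le48$, the risk is at most $26$ and $Z\le28$. For $z>48$,
$$|X+\gamma^z(X)-\theta|\le(|\xi|-\sqrt{z/2})_++2|\theta|,\qquad Z\le4\cdot\mathbf 1_{\{|\xi|^2>z/8\}}+|\theta|^2.$$
In both cases the first two terms have expectation at most $C(e^{-z/16}+|\theta|^2)$.

Since $z'\ge z/2$, it suffices to find a nonincreasing $\Phi$ of the stated size, with $\alpha\le1/16$, such that
$$\Phi(z/2)\le\Phi(z)+C,\qquad\mathbb E\Phi(z')\le\Phi(z)-ce^{-\alpha z}\quad\text{for }|\theta|\le1.\tag{10}$$
A large multiple of $\Phi$ then works, the first inequality covering $|\theta|>1$.

We take $\Phi=\Phi_1+A'\Phi_2$, where
$$\Phi_1(z)=\log^*\frac1{Az},\qquad\Phi_2(z)=\int_{\max(z,1/A)}^\infty\min\big(e^{m(t-48)},e^{-\alpha(t-48)}\big)\,dt.$$
The constants $\alpha$, $A\ge1$, $m$ and $A'$ are chosen below, in this order. The size bound and the first part of (10) are immediate. Assume now $|\theta|\le1$, so that $\mathbb E|X|^2\le3$.

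*Large credit: $z>48$.* By (6),
$$U[\gamma^z](X)\le\Xi:=|X|^2-4\cdot\mathbf 1_{\{|X|^2\le24\}}.$$
Markov's inequality gives $\mathbb E\,\Xi\le-1/2$, and $\mathbb Ee^{|\Xi|/4}$ is uniformly bounded. For a small $\alpha$, therefore, $\mathbb Ee^{\alpha v\Xi}\le1-\alpha v_-/4$. Moreover $\Phi_2(t)\le\alpha^{-1}e^{-\alpha(t-48)}$ for all $t$, with equality for $t\ge48$. Hence
$$\mathbb E\Phi_2(z')\le(1-\alpha v_-/4)\Phi_2(z).$$
As $\Phi_1(z)=\Phi_1(z')=0$, (10) holds.

*Small credit: $z<1/A$.* Let $k=\Phi_1(z)\ge1$ and $S=32/z$. Since $1/z\le AT_k$,
$$L_S\le(2+\log(65A))\,T_{k-1}.$$
The event $|X|^2\le12$ has probability at least $3/4$. On it, (6) and (8) give $z'\ge8v_-/(169L_S)$. For $A$ large this implies $1/(Az')\le T_{k-1}$, that is, $\Phi_1(z')\le k-1$. Always $\Phi_1(z')\le k+1$, and $\Phi_2(z')\le\Phi_2(z)$ because $\Phi_2$ is maximal at $z$. Thus $\mathbb E\Phi(z')\le\Phi(z)-1/2$.

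*Intermediate credit: $1/A\le z\le48$.* The event $|X|^2\le1/(2A)$ has probability at least some $p_0>0$. On it, $U[\gamma^z]\le-1$, so $z'\ge z+v_-$ and $\Phi_2$ decreases by at least $v_-e^{-\alpha v_-}e^{m(z-48)}$. In any case, $\Phi_2$ increases by at most $m^{-1}e^{m(z-48)}$. Choosing $m>e^{\alpha v_-}/(p_0v_-)$ gives $\mathbb E\Phi_2(z')\le\Phi_2(z)-c$. Since $\Phi_1$ increases by at most $1$, a large $A'$ gives (10). ∎

If $f^*=\hat f_N$, the theorem follows from $\sum_{\ell\le N}w_{\ell,d}\le Cn^{-1}N^{2\nu+1}$. We treat the other case.

**Safety.** Fix $u\le D$ and write $m_\ell=(2\pi\ell)^{2u}$, so that $w_{\ell,u}=\kappa\sigma_N^2m_\ell v_\ell$. We claim that
$$\sum_{\ell\in I}m_\ell v_\ell\,U[\gamma_\ell]\le-m_Nz^\circ.\tag{11}$$
In case (b), this follows from (9). In case (a), $V\ge10$ and $0.98\le m_\ell/m_N\le1$ on $I$. If $H\le3V$, the left side of (11) is at most $m_N(H-3.92V)\le-m_NV/2$. If $H>3V$, then
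$$U[\gamma_\ell]=\frac{3V}H\Big(-4+\frac{(4v_\ell+3V)|X_\ell|^2}H\Big),$$
and the left side is at most $m_N(3V/H)(4-0.92V)\le-m_Nz^\circ$. This proves the claim.

The credits are positive and $m_\ell$ is nondecreasing. Summation by parts gives
$$\sum_{\ell=N'+1}^Nm_\ell v_\ell U[\gamma_\ell]\le-m_Nz^\circ+\sum_{\ell\in I'}m_\ell(z_\ell-z_{\ell-1})\le-m_{N'}z_{N'}.\tag{12}$$
For $\ell\le N'$, we use $|\hat\theta_\ell-\theta_\ell|^2-|\xi_\ell|^2\le2|\hat\theta_\ell-X_\ell|^2+|\xi_\ell|^2$. The left side vanishes unless $z_{N'}\ge8N'$, and this event is independent of $(\xi_\ell)_{\ell\le N'}$. Therefore
$$\sum_{\ell=1}^{N'}m_\ell v_\ell\Delta_\ell\le m_{N'}(6N'+2N')\,\mathbb P(z_{N'}\ge8N')\le m_{N'}\mathbb Ez_{N'}.$$
Adding the expectation of (12) proves (5).

**Risk of Step 1.** Put $\Theta=\sum_{N'<\ell\le N}|\theta_\ell|^2$. We use $|X_\ell|^2\le\frac54|\xi_\ell|^2+5|\theta_\ell|^2$ and the following Chernoff bound. If $H_0$ is a weighted sum of the $|\xi_\ell|^2$, with weights in $[0,1]$ adding up to $V_0$, then
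$$\mathbb E\big[(1+H_0)\mathbf 1_{\{H_0>2.2V_0\}}\big]\le Ce^{-cV_0}.\tag{13}$$

In case (a), let $H_0=\sum_Iv_\ell|\xi_\ell|^2$. If $H>3V$ and $H_0\le2.2V$, then $5\Theta\ge H-2.75V\ge H/12$. Hence
$$\mathbb E[H\mathbf 1_{\{H>3V\}}]\le C(e^{-cJ}+\Theta).$$
Also,
$$\sum_I|\hat\theta_\ell-\theta_\ell|^2+\Phi(z^\circ)\le2\Theta+Ce^{-\alpha V/2}+CH\mathbf 1_{\{H>3V\}}.$$

In case (b), $N/D$ is bounded, $\beta\le1$, and both corrections have norm at most $1$. Since $1/\rho_0\le Ce^{4D/N}$,
$$\log^*(1/z^\circ)\le C+\log^*(D/N)+Q,\qquad\mathbb EQ\le5+\Theta.$$
So in both cases, writing $\mu_c=\mu_c(N,D)$,
$$\mathbb E\Big[\sum_I|\hat\theta_\ell-\theta_\ell|^2+\Phi(z^\circ)\Big]\le C(\mu_c+\Theta).$$

**Risk of Step 2.** The credit $z_\ell$ is independent of $X_\ell$. Apply Proposition 1 conditionally at each $\ell\in I'$, with $v_-=\kappa^{-2}\lambda^{2\delta}$, and call its variable $Z_\ell$. The sum telescopes, and together with Step 1 it gives
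$$\mathbb E\Big[\sum_{N'<\ell\le N}|\hat\theta_\ell-\theta_\ell|^2+\sum_{I'}Z_\ell\Big]\le C(\mu_c+\Theta).\tag{14}$$

**Risk of Step 3.** We have
$$z_{N'}\ge\sum_{I'}v_\ell(4-|X_\ell|^2-Z_\ell).$$
If $\sum_{I'}v_\ell|\xi_\ell|^2\le2.2V'$ and $z_{N'}<8N'\le V'$, then $5\Theta+\sum_{I'}Z_\ell\ge V'/4$. By (13), (14) and Markov's inequality,
$$\mathbb P(z_{N'}<8N')\le Ce^{-cN}+C(\mu_c+\Theta)/N.$$
Conditionally on this event, the loss $\sum_{\ell\le N'}w_{\ell,d}|\hat\theta_\ell-\theta_\ell|^2$ has expectation at most $CNw_{N,d}$.

Now suppose $z_{N'}\ge8N'$. If $\theta\in\mathcal C$, projection does not increase the loss of the pilot. If $\theta\notin\mathcal C$, then $\sum_{\ell\le N'}|\xi_\ell|^2>3N'$ and the loss is at most $4\kappa w_{N,d}\sum_{\ell\le N'}|\xi_\ell|^2$. By (13), this event contributes at most $Cw_{N,d}e^{-cN}$.

Collecting terms,
$$R_d(f^*,f)\le\mathbb E\|\tilde h-f^{(d)}\|_2^2+Cw_{N,d}(\mu_c+\Theta)+\|f^{(d)}-P_Nf^{(d)}\|_2^2+\sigma_0^2.$$
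Finally, $w_{N,d}\le Cn^{-1}N^{2\nu}$ and, by (4), $w_{N,d}\Theta\le C\|f^{(d)}-P_{N'}f^{(d)}\|_2^2$. ∎

### Proof of Theorem 2

For an estimator $X+\gamma(X)$ of the mean of $X\sim\mathcal N(\theta,I_2)$, let $\Delta(\theta)$ be its risk minus $2$. Define the nondecreasing function
$$B(\varepsilon)=\sup\{-\Delta(0):\ \Delta(\theta)\le\varepsilon\text{ for all }\theta\in\mathbb R^2\}.$$

**Proposition 2 (Planar trade-off).** *As $\varepsilon\to0$,*
$$B(\varepsilon)\sim\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

The proof uses the solution of Turán's problem for the disc. The spectrum of a function $F$ is the support of $\widehat F(\zeta)=\int F(x)e^{-i\zeta\cdot x}dx$.

**Lemma 1** (Siegel 1935; see also Kolountzakis and Révész 2003). *If $F\ge0$ is continuous and integrable on $\mathbb R^2$, with spectrum in $\{|\zeta|\le\Omega\}$, then $F(0)\le\frac{\Omega^2}{16\pi}\int F$.*

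**Proof of Proposition 2.** Fix $\eta\in(0,1)$; constants may depend on $\eta$. Let $\phi$ be the standard Gaussian density on $\mathbb R^2$.

Take a smooth radial $\chi\ge0$ supported in the disc of radius $1/2$. Let $\check\chi$ be its inverse Fourier transform and $\omega=(\check\chi/\check\chi(0))^2$. Then $\omega$ is a radial Schwartz function with spectrum in the unit disc, and $0\le\omega\le1=\omega(0)$. Plancherel's identity gives $\int\omega=4\pi^2\int\chi^2/(\int\chi)^2$. We choose $\chi$ close to the indicator of its disc, so that $\int\omega\le16\pi/(1-\eta)$.

*Upper bound.* Let $L=\log(1/\varepsilon)$ be large, and suppose $K:=\varepsilon-\Delta\ge0$. Put $h=\gamma*\phi$ and $e=|\gamma|^2*\phi$. Then
$$\Delta=2\operatorname{div}h+e,\qquad|h|^2\le e\le10.$$
In particular, the integrals of $|\gamma|^2$ over unit discs are uniformly bounded.

We first bound the mass of $K$, using the logarithmic cutoff familiar from admissibility theory (Brown 1971). Let $R=\varepsilon^{-1/2}/L$. Let $\varrho(\theta)$ equal $1$ for $|\theta|\le3L$, equal $0$ for $|\theta|\ge R$, and be affine in $\log|\theta|$ in between. Then
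$$\varepsilon\int\varrho^2\le\frac{\pi}{L^2},\qquad\int|\nabla\varrho|^2=\frac{2\pi}{\log(R/3L)}\sim\frac{4\pi}L.$$
Integrate $\varrho^2K$ by parts and use
$$4\varrho|h||\nabla\varrho|\le(1-\eta)\varrho^2e+\frac{4}{1-\eta}|\nabla\varrho|^2.$$
This gives
$$\int_{|\theta|\le3L}(K+\eta e)\le\frac{16\pi+o(1)}{(1-\eta)L}.\tag{15}$$
Consequently $\gamma_0=\gamma\mathbf 1_{\{|x|\le2L\}}$ satisfies $\|\gamma_0\|_2^2\le C/L$.

Next we show that $K$ is nearly band-limited. Let
$$K_0=\varepsilon-(2\operatorname{div}\gamma_0+|\gamma_0|^2)*\phi,$$
with the divergence taken in the sense of distributions. The local bound on $|\gamma|^2$ and the Gaussian tail give $|K-K_0|\le Ce^{-L}$ on $\{|\theta|\le L\}$. Let $\Omega^2=(1+\eta)\log L$, and obtain $K_1$ from $K_0$ by removing the frequencies $|\zeta|>\Omega$. By the Cauchy–Schwarz inequality and Plancherel's identity, $\|K_1\|_\infty\le C$ and
$$\|K_0-K_1\|_\infty\le C\big(\Omega\|\gamma_0\|_2+\|\gamma_0\|_2^2\big)e^{-\Omega^2/2}=o(1/L).$$
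Since $\omega\le CL^{-2}$ on $\{|\theta|>L\}$, there is a number $r_L=o(1/L)$ such that
$$|\omega K_1-\omega K\mathbf 1_{\{|\theta|\le L\}}|\le r_L\quad\text{on }\mathbb R^2.$$
The function $F=\omega(\omega K_1+r_L)$ is therefore nonnegative. Its spectrum lies in the disc of radius $\Omega+2$, and
$$F(0)\ge K(0),\qquad\int F\le\int_{|\theta|\le L}K+o(1/L).$$
Lemma 1 and (15) yield, uniformly in $\gamma$,
$$-\Delta(0)\le K(0)\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)\frac{\log L}L.$$

*Lower bound.* Now let $S=17/\varepsilon$, $L=L_S\sim\log(1/\varepsilon)$ and $\Omega^2=(1-\eta)\log L$. Put $\Lambda(x)=\Omega^2\omega(\Omega x)/\int\omega$, and define $k$ by $\widehat k(\zeta)=\widehat\Lambda(\zeta)e^{|\zeta|^2/2}$. Then $k$ is a real radial Schwartz function, $\int k=1$ and $k*\phi=\Lambda\ge0$. Bounding the derivatives of $\widehat k$ up to order six gives
$$|k(x)|\le A_L(1+|x|^2)^{-3},\qquad A_L=C\Omega^8e^{\Omega^2/2}=o(\sqrt L).$$
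Set
$$q_1(t)=\frac{4(1-\eta)}L\Big(\int_{|x|^2\le t}k-\frac t{1+t}\Big).$$
With $t=|x|^2$,
$$|q_1(t)|\le\frac{CA_L\,t}{L(1+t)^2},\qquad-4q_1'(t)=\frac{16(1-\eta)}L\big((1+t)^{-2}-\pi k(x)\big).$$
The field $\gamma(x)=-(q_S+q_1)(t)\,x/t$ has
$$U[\gamma]=U[\gamma_S^{\log}]+(2q_Sq_1+q_1^2)/t-4q_1'.$$
For $t\le S$, (7) gives
$$U[\gamma]+\frac{16\pi(1-\eta)}Lk\le\frac1{(1+t)^2}\Big(-\frac{16-CA_L/L}{\psi(t)}+\frac{16(1-\eta)}L+\frac{CA_L^2}{L^2}\Big).$$
This is negative for large $L$, because $\psi\le L$ and $A_L^2=o(L)$. For $t>S$, the left side is at most $16/S+C/S^2\le\varepsilon$. Taking expectations,
$$\Delta(\theta)\le\varepsilon-\frac{16\pi(1-\eta)}L\Lambda(\theta).$$
Thus $\Delta\le\varepsilon$ everywhere and $-\Delta(0)\ge(1-\eta)^3(\log L)/L-\varepsilon$. Let $\eta\to0$ in both bounds. ∎

Let $\hat f$ be $D$-safe, and put
$$\varepsilon_\ell=\sup_f(\Delta_\ell)_+,\qquad G_\ell=\sup_f(-\Delta_\ell)_+\le2.$$
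Fix all coefficients of $f$ except $\theta_\ell$, and average $\hat\theta_\ell$ over the data other than $X_\ell$. Jensen's inequality and translation give the first inequality below. The second is (5), for any $1\le u\le D$:
$$G_\ell\le B(\varepsilon_\ell),\qquad\varepsilon_\ell\le\sum_{\ell<j\le N}\frac{w_{j,u}}{w_{\ell,u}}G_j+2\sum_{1\le j<\ell}\frac{w_{j,u}}{w_{\ell,u}}.\tag{16}$$
For $\ell\ge N/2$, (4) turns the second inequality into
$$\varepsilon_\ell\le\kappa4^\delta\sum_{i=1}^{N-\ell}e^{4iu/N}G_{\ell+i}+2\kappa\sum_{i\ge1}e^{-2iu/N}.\tag{17}$$

**The highest frequency.** Taking $\ell=N$ and $u=D$ gives $\varepsilon_N\le\kappa N/D$. We use a two-point argument as in Brown and Low (1996). Let $t^2=8(2+\varepsilon_N)$ and $E=\{|\hat\theta_N-\theta_N|\ge t/2\}$. If the true $N$-th coordinate is moved a distance $t$ from $\theta_N$, Markov's inequality shows that $E$ has probability at least $1/2$. The likelihood ratio has second moment $e^{t^2}$, so $\mathbb P(E)\ge e^{-t^2}/4$ at the original parameter. Hence
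$$\mathbb E|\hat\theta_N-\theta_N|^2\ge e^{-t^2}\ge e^{-16-8\kappa N/D}.$$
This proves the theorem when $\log^*(D/N)$ is below any given constant.

**The tower.** Let $m=\log^*(D/N)-1$, so that $T_m<D/N$. We show by induction on $j$ that, for a large constant $k_0$,
$$G_{N-j}\le T_{m-j}^{-1/2},\qquad0\le j\le\min(m-k_0,N/2).\tag{18}$$
Write $\ell=N-j$ and $k=m-j$. For $1\le i\le j$, the induction hypothesis gives
$$G_{\ell+i}\le e^{-T_{k+i-1}/2}\le e^{-iT_k/2}.$$
Take $u=\lceil NT_k/16\rceil\le D$ in (17). For $k\ge k_0$,
$$\varepsilon_\ell\le\kappa4^\delta\sum_{i\ge1}e^{-i(T_k/4-4)}+2\kappa\sum_{i\ge1}e^{-iT_k/8}\le e^{-T_k/10}.$$
Proposition 2 gives $G_\ell\le C(\log T_k)/T_k\le T_k^{-1/2}$. The same computation covers $j=0$, so (18) holds.

If $m\ge2k_0$, at least $c\min(N,m+2)$ frequencies $\ell\ge N/2$ thus satisfy $\mathbb E|\hat\theta_\ell-\theta_\ell|^2\ge1$. Each has weight $w_{\ell,d}\ge cn^{-1}N^{2\nu}$. ∎

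### Proof of the Corollary

Theorem 2 of Chesneau (2010) bounds the maximal risk of every estimator over $B^s_{p,r}(M)$ below by $c\varphi_n$. Together with our Theorem 2, this gives the lower bound.

For the pilot we use Johnstone and Paul (2014, Theorem 3.1). Suppose the wavelet coefficients of level $j$ are observed with Gaussian noise whose covariance eigenvalues are of order $n^{-1}2^{2\nu j}$. Their penalised estimator, which does not depend on $(s,p,r,M)$, has maximal risk $O(\varphi_n)$ when $s>(2\nu+1)(1/p-1/2)_+$ and $s+\nu>1/p$. The unbiased empirical Meyer coefficients of $f^{(d)}$ satisfy the covariance condition, by (3), Parseval's identity and the frequency localisation in Section 2.2. The scaling coefficients contribute $O(1/n)$.

Apply Theorem 1 with this pilot. By (2), the approximation term is $O(N^{-2s'})$. It is $O(\varphi_n)$, because
$$s'(2s+2\nu+1)-s(2\nu+1)=2ss'-(1/p-1/2)_+(2\nu+1)>0.$$
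For $p<2$, this uses $2s'>1$. ∎

### Proof of Theorem 3

Constants may now depend on $N$ and $n$.

**Upper bound.** Let $\Gamma_\ell=\max_{\ell\le j\le N}G_j$. From (16) with $u=D$, we get $\varepsilon_N\le Ce^{-cD}$. Proposition 2 then gives $\Gamma_N\le D^{-1+o(1)}$.

Suppose $\Gamma_{\ell+1}\le(\log_kD)^{-1+o(1)}$, where $k=N-\ell-1$. For large $D$, the integer $u=\lfloor\log_{k+1}D/(4\log N)\rfloor$ lies in $[1,D]$. By (16),
$$\varepsilon_\ell\le CN^{2u}\Gamma_{\ell+1}+C(1-1/N)^{2u}\le(\log_kD)^{-c}.$$
Hence $\Gamma_\ell\le(\log_{k+1}D)^{-1+o(1)}$. By induction, $\Gamma_2\le(\log_{N-2}D)^{-1+o(1)}$.

For $\ell=1$ the last sum in (16) is empty. Taking $u=1$ gives $\varepsilon_1\le C\Gamma_2$, and so
$$G_1\le(1+o(1))\frac{\log_ND}{\log_{N-1}D}.$$
All these bounds are uniform over safe estimators. The gain is at most $w_{1,d}G_1+C\Gamma_2$, and the second term is negligible. Finally, $w_{1,d}=(2\pi)^{2d}/(n|\mathcal F(g)(1)|^2)$.

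**Lower bound.** Fix $\tau>0$. Use $\gamma^\circ_N,\gamma^\circ_{N-1}$ with $b=\rho_0/(64\kappa(1+D^2))$, so that $a=64(1+D^2)\beta$. Define
$$S_N=\frac1{2\beta},\qquad S_\ell=2\kappa(1+\tau)^2L_{S_{\ell+1}}\quad(1\le\ell<N).$$
Then $\log S_N\asymp D$, and $S_\ell\asymp\log_{N-1-\ell}D$ for $\ell<N$. For large $D$, all $S_\ell\ge\tau$ and $2S_{N-1}\le D^2$.

Let $E_\ell=\{|X_j|^2\le\tau\text{ for }\ell<j\le N\}$. Choose a planar correction $\bar\gamma$ with excess risk at most $16/S_1$ everywhere and gain at least $(1-1/D)B(16/S_1)$ at zero. Set
$$\begin{aligned}
\gamma_N&=\tfrac12\gamma_N^\circ+\tfrac12\mathbf 1_{\{|X_{N-1}|^2\le D^2\}}\gamma^{\log}_{S_N}(X_N),\\
\gamma_{N-1}&=\tfrac12\gamma^\circ_{N-1}+\tfrac12\mathbf 1_{E_{N-1}}\gamma^{\log}_{S_{N-1}}(X_{N-1}),\\
\gamma_\ell&=\mathbf 1_{E_\ell}\,\gamma^{\log}_{S_\ell}(X_\ell)\qquad(2\le\ell\le N-2),\\
\gamma_1&=\mathbf 1_{E_1}\,\bar\gamma(X_1).
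\end{aligned}$$
Each indicator is independent of the coordinate being corrected. We claim that, for $u\le D$ and $2\le\ell\le N-1$,
$$\sum_{j=\ell}^Nw_{j,u}\Delta_j\le-\frac{8\,w_{\ell,u}}{(1+\tau)^2L_{S_\ell}}\,\mathbb P(E_{\ell-1}).\tag{19}$$

For $\ell=N-1$, use convexity of $U$ together with (8) and (9).

- On $\{|X_N|^2<2S_N,\ |X_{N-1}|^2\le D^2\}$ we have $Q\le2(1+|X_{N-1}|^2)$, so the right side of (9) is at most $-48\beta$. This absorbs the positive term $16/S_N=32\beta$ at frequency $N$.
- The negative term of (8) at frequency $N$ absorbs $\rho$ times the positive term at frequency $N-1$. Indeed, $\rho/S_{N-1}\le1/((1+\tau)^2L_{S_N})$ and $2S_{N-1}\le D^2$.
- Half of the negative term at frequency $N-1$ remains, which is (19).

Suppose (19) holds at $\ell$. The positive contribution of frequency $\ell-1$ is at most
$$w_{\ell-1,u}\frac{16}{S_{\ell-1}}\mathbb P(E_{\ell-1})\le\frac{8\,w_{\ell,u}}{(1+\tau)^2L_{S_\ell}}\mathbb P(E_{\ell-1}),$$
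so (19) absorbs it. If $\ell\ge3$, the negative term of (8) then gives (19) at $\ell-1$. If $\ell=2$, we obtain (5). The estimator is therefore $D$-safe.

At $f=0$, (19) with $u=d$ shows that the frequencies $2,\dots,N$ together do not increase the risk. The gain is thus at least
$$w_{1,d}\,(1-e^{-\tau/2})^{N-1}(1-1/D)\,B(16/S_1).$$
Since $S_1\asymp\log_{N-2}D$, Proposition 2 gives $B(16/S_1)\sim\log_ND/\log_{N-1}D$. Let $D\to\infty$, then $\tau\to\infty$. ∎
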